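# Low-Rank Estimation of Markov Chains via Conditioning and Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Wang proved that a truncated singular value decomposition estimates a low-rank Markov chain from one trajectory at a nearly optimal rate. We give a short, self-contained proof of their theorem. Outside a rare event, the noise in the transition counts is the conditional expectation of a sum of independent matrices, and the norm of that sum is bounded by counting walks in a graph. The argument quotes no concentration inequality for matrices, martingales or Markov chains, and it gives a somewhat stronger bound with explicit constants. We also give a short proof of the accompanying minimax lower bound.

## 1 Introduction

A Markov chain on $p$ states has about $p^2$ parameters, but only about $rp$ if its transition matrix has rank $r$. Zhang and Wang [16, Theorem 1] showed that a simple spectral estimator achieves this saving from a single trajectory. The difficult step is to bound the spectral norm of a random matrix built from dependent observations. How much probability theory does that step need? We show that Markov's inequality, Jensen's inequality and a counting argument are enough.

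### 1.1 A Motivating Example

Divide the states into two equal halves. At each step, let the chain switch halves with a small probability $\varepsilon$ and then choose a uniform state in its current half. The transition matrix has rank two and mixing time of order $1/\varepsilon$.

The fraction of time spent in each half converges slowly. An error in that fraction, however, only rescales the rows of the matrix to be estimated, and rescaling rows cannot increase the rank. We will therefore regard the visit counts as part of the low-rank signal. The remaining noise comes from the choice of a successor at each visit, and these choices can be drawn independently in advance.

### 1.2 Related Work

The proof in [16] splits the trajectory into subsequences with widely spaced terms. For each one it bounds a conditional bias and two matrix quadratic variations, and then applies the matrix Freedman inequality. That inequality is proved through Lieb's concavity theorem [11] or the Golden–Thompson inequality [6].

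The most direct alternative we know is that of Wolfer and Kontorovich [13] and Zhu, Li, Wang and Zhang [17], who study other estimators. They center the transition counts using the visit counts, and we use the same centering. This avoids the subsequences. It still needs matrix Freedman, together with a Bernstein inequality for Markov chains, such as [7], to control the visit counts.

Other approaches use more machinery. Matrix Bernstein inequalities for Markov chains [5, 8] draw on a multi-matrix Golden–Thompson inequality. The entrywise bounds of [10] pass through subsampling, a multinomial approximation and a Poisson approximation. For block Markov chains, [9] obtains a norm bound without logarithms by net and discrepancy arguments.

Our ingredients are classical. Generating a chain from independent lists of successors is described by Billingsley [1]. Wolfer and Kontorovich [14] use it to analyze one row at a time, with a union bound over the number of visits. The trace method goes back to Wigner; see [3]. Lemma 2 is a special case of the noncommutative Khintchine inequality, and the use of pairings for that inequality appears in Buchholz [2]. Combining it with symmetrization is standard for independent sums [12]. Lemma 1 uses textbook facts about mixing and return times [4], and the lower bound uses Assouad's method [15]. What we add is the way these are joined, through identity (14), which handles all rows at once.

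### 1.3 Scope of This Paper

1. We prove Theorem 1 of [16] in full: for both estimators, every admissible truncation rank and every initial state, without assuming reversibility (Corollary 1).

2. We deduce it from a bound with a weaker sample size condition, in which the mixing time does not multiply the rank (Theorem 1).

3. We prove the lower bound [16, Theorem 2] from one explicit family of chains (Theorem 2). This part is not needed for the upper bound.

References to [16] are to the version of February 9, 2018. A later version normalizes the frequency estimator, omits the sample size condition and adds a bound for the worst row. We do not treat those variants.

**Outline.** Section 2 states the results and Section 3 proves them. Section 4 contains the two elementary lemmas that they use.

**Notation and Preliminaries.** We write $e_1,\dots,e_p$ for the standard basis of $\mathbb R^p$ and $\mathbf A_{i\cdot}$ for row $i$ of $\mathbf A$. The spectral, Frobenius and entrywise $\ell_1$ norms are $\|\mathbf A\|$, $\|\mathbf A\|_F$ and $\|\mathbf A\|_1$. The entrywise positive part is $\mathbf A_+$. Logarithms are natural.

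Let $X=(X_0,\dots,X_n)$ be a trajectory of an ergodic (irreducible and aperiodic) chain on $p\ge2$ states, with arbitrary initial law. Its transition matrix is $\mathbf P$, and its stationary distribution $\mu$ has extreme entries $\mu_{\min}$ and $\mu_{\max}$. The frequency matrix is $\mathbf F=\operatorname{diag}(\mu)\mathbf P$. The mixing time $\tau$ is defined by
$$
\delta_t=\max_i\|(\mathbf P^t)_{i\cdot}-\mu^\top\|_1,\qquad \tau=\min\{t\ge1:\delta_t\le 1/2\}. \tag{1}
$$

## 2 Spectral Estimation of Low-Rank Markov Chains

### 2.1 The Estimator and a Random Low-Rank Target

Let $\tilde{\mathbf F}=\frac1n\sum_{k=1}^n e_{X_{k-1}}e_{X_k}^\top$, and let $\mathbf B$ be its singular value decomposition truncated to the leading $\hat r$ terms. The estimators of [16] are
$$
\hat{\mathbf F}=\mathbf B_+,\qquad \hat{\mathbf P}_{i\cdot}=\hat{\mathbf F}_{i\cdot}/\|\hat{\mathbf F}_{i\cdot}\|_1, \tag{2}
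$$
where $\hat{\mathbf P}_{i\cdot}$ is uniform if $\hat{\mathbf F}_{i\cdot}=0$. For the analysis, put
$$
N_i=\#\{0\le k<n:X_k=i\},\qquad \tilde\mu_i=N_i/n,\qquad \bar{\mathbf F}=\operatorname{diag}(\tilde\mu)\mathbf P.
$$
Since each row of $\mathbf P$ is a probability vector,
$$
\operatorname{rank}(\bar{\mathbf F})\le\operatorname{rank}(\mathbf P),\qquad \|\bar{\mathbf F}-\mathbf F\|_1=\|\tilde\mu-\mu\|_1. \tag{3}
$$

### 2.2 Error Bounds for Frequency and Transition Matrices

**Theorem 1 (Upper Bound).** *Suppose that $\operatorname{rank}(\mathbf P)\le\hat r$ and*
$$
n\ge2,\qquad n\mu_{\min}\ge2\tau\log n. \tag{4}
$$
*Then*
$$
\mathbb E\|\hat{\mathbf F}-\mathbf F\|_1\le 57\sqrt{\frac{\hat rp}{n}\cdot p\mu_{\max}\cdot\log p}+3\sqrt{\frac{p\tau}{n}}. \tag{5}
$$
*Moreover, for every trajectory,*
$$
\mu_{\min}\|\hat{\mathbf P}-\mathbf P\|_1\le2\|\hat{\mathbf F}-\mathbf F\|_1. \tag{6}
$$

**Corollary 1 (Theorem 1 of Zhang and Wang).** *Suppose that $\operatorname{rank}(\mathbf P)\le r\le\hat r$, $n\ge2$ and $n\ge3r\,\frac{\mu_{\max}}{\mu_{\min}^2}\,\tau\log^2n$. Then*
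$$
\mathbb E\sum_{i=1}^p\|\hat{\mathbf F}_{i\cdot}-\mathbf F_{i\cdot}\|_1\le60\sqrt{\frac{\hat rp}{n}\cdot p\mu_{\max}\cdot\tau\log^2n}, \tag{7}
$$
$$
\mathbb E\,\frac1p\sum_{i=1}^p\|\hat{\mathbf P}_{i\cdot}-\mathbf P_{i\cdot}\|_1\le120\sqrt{\frac{\hat rp}{n}\cdot\frac{\mu_{\max}}{p\mu_{\min}^2}\cdot\tau\log^2n}. \tag{8}
$$

**Remark 1 (Conventions).** Definition (1) is the usual mixing time. Read literally, the definition in [16] gives $\tau-1$. When $\tau\ge2$ this changes only the constants, since $\tau\le2(\tau-1)$. When $\tau=1$ or $n=1$, the literal statement would assert zero error. This is why we use (1) and take $n\ge2$.

The main step is the following estimate, which does not involve the rank.

**Proposition 1 (Noise Bound).** *Under (4),*
$$
\mathbb E\|\tilde{\mathbf F}-\bar{\mathbf F}\|\le20\sqrt{\frac{\mu_{\max}\log p}{n}}. \tag{9}
$$

**Remark 2 (What the proof uses).** Apart from elementary probability and linear algebra, the upper bound quotes only the Eckart–Young–Mirsky theorem: $\|\tilde{\mathbf F}-\mathbf B\|\le\|\tilde{\mathbf F}-\mathbf A\|$ whenever $\operatorname{rank}(\mathbf A)\le\hat r$. Compared with the route of [13, 17], a count of walks replaces matrix Freedman, and a geometric series replaces the Bernstein inequality for Markov chains. We expect that those tools would also give the rate (5). Our point is that they are not needed.

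**Theorem 2 (Lower Bound).** *Let $1\le r\le p$ and $n\ge1$, and let $X_0\sim\mu$. With infima over all estimators and suprema over ergodic chains of rank at most $r$, both*
$$
\inf_{\hat{\mathbf F}}\sup_{\mathbf P}\mathbb E\|\hat{\mathbf F}-\mathbf F\|_1\qquad\text{and}\qquad\inf_{\hat{\mathbf P}}\sup_{\mathbf P}\mathbb E\,\frac1p\|\hat{\mathbf P}-\mathbf P\|_1
$$
*are at least $\frac1{132}\min\{\sqrt{rp/n},\,1\}$.*

**Remark 3.** Suppose that $\hat r/r$ and $\mu_{\max}/\mu_{\min}$ are bounded, $n\ge rp$ and (4) holds. Then Theorems 1 and 2 differ by a factor $O(\sqrt{\log p})$ as long as $\tau=O(r\log p)$.

## 3 Proofs of Main Results

Since $\mu_{\min}\le1/p$ and $2\log2>1$, condition (4) implies
$$
n>p\ge2,\qquad n\mu_{\min}\ge2\log n\ge\max\{2,\log(2p)\}. \tag{10}
$$

### 3.1 Proof of Theorem 1

By (3) and the Eckart–Young–Mirsky theorem,
$$
\|\mathbf B-\bar{\mathbf F}\|\le\|\mathbf B-\tilde{\mathbf F}\|+\|\tilde{\mathbf F}-\bar{\mathbf F}\|\le2\|\tilde{\mathbf F}-\bar{\mathbf F}\|.
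$$
The matrix $\mathbf B-\bar{\mathbf F}$ has rank at most $2\hat r$, so
$$
\|\mathbf B-\bar{\mathbf F}\|_1\le p\|\mathbf B-\bar{\mathbf F}\|_F\le p\sqrt{2\hat r}\,\|\mathbf B-\bar{\mathbf F}\|.
$$
Taking positive parts cannot increase the distance to the nonnegative matrix $\mathbf F$. Using (3) again,
$$
\|\hat{\mathbf F}-\mathbf F\|_1\le\|\mathbf B-\mathbf F\|_1\le2p\sqrt{2\hat r}\,\|\tilde{\mathbf F}-\bar{\mathbf F}\|+\|\tilde\mu-\mu\|_1. \tag{11}
$$
Proposition 1 and Lemma 1(a) now give (5), because $40\sqrt2<57$ and $\sqrt8<3$.

For (6), let $s_i=\|\hat{\mathbf F}_{i\cdot}\|_1$. Then $\hat{\mathbf F}_{i\cdot}=s_i\hat{\mathbf P}_{i\cdot}$, even when $s_i=0$. Hence
$$
\mu_i(\hat{\mathbf P}_{i\cdot}-\mathbf P_{i\cdot})=(\hat{\mathbf F}_{i\cdot}-\mathbf F_{i\cdot})+(\mu_i-s_i)\hat{\mathbf P}_{i\cdot}. \tag{12}
$$
Take $\ell_1$ norms, use $|\mu_i-s_i|\le\|\hat{\mathbf F}_{i\cdot}-\mathbf F_{i\cdot}\|_1$, and sum over $i$. $\square$

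### 3.2 Proof of Corollary 1

The hypothesis gives $n\mu_{\min}\ge3\tau\log^2n\ge2\tau\log n$, so (4) holds. By (10), $\log^2n\ge\max\{1,\log p\}$. Since also $\tau\ge1$ and $\hat rp\mu_{\max}\ge1$, each square root in (5) is at most the one in (7). This proves (7), and (6) then gives (8). $\square$

### 3.3 Proof of Proposition 1

Let $m_i=\lceil8n\mu_i\rceil$, so that $m_i\le9n\mu_i$ by (10). Let $G$ be the event that $N_i\le m_i$ for all $i$. By Lemma 1(b), (4) and (10),
$$
\mathbb P(G^c)\le pn^{-2}\le1/n. \tag{13}
$$

*Conditioning.* Take independent variables $Y_{is}\sim\mathbf P_{i\cdot}$, for $1\le i\le p$ and $s\ge1$, independent of $X_0$. Generate the trajectory by jumping to $Y_{is}$ after the $s$-th visit to $i$.

For a fixed path $x$, the event $\{X=x\}$ prescribes $X_0$ and the first $N_i(x)$ variables of each list $(Y_{is})_s$, and nothing else. Its probability is therefore $\mathbb P(X_0=x_0)\prod_k\mathbf P_{x_{k-1}x_k}$, so $X$ has the correct law. For the same reason, conditioning on $X$ leaves the laws of the unused variables unchanged.

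Let $(Y'_{is})$ be a copy of the array, independent of everything else, and put
$$
\mathbf M=n(\tilde{\mathbf F}-\bar{\mathbf F})=\sum_i\sum_{s\le N_i}e_i\big(e_{Y_{is}}^\top-\mathbf P_{i\cdot}\big),\qquad
\mathbf Z=\sum_i\sum_{s\le m_i}e_i\big(e_{Y_{is}}-e_{Y'_{is}}\big)^\top.
$$
Given $X$, a summand of $\mathbf Z$ has mean $e_i(e_{Y_{is}}^\top-\mathbf P_{i\cdot})$ if $s\le N_i$, and mean zero if $s>N_i$. Thus
$$
\mathbf M=\mathbb E[\mathbf Z\mid X]\quad\text{on }G. \tag{14}
$$
The summands of $\mathbf Z$ are independent and symmetrically distributed. Multiplying them by independent uniform signs $\epsilon_{is}$ therefore preserves the law of $\mathbf Z$. By Jensen's inequality and the triangle inequality,
$$
\mathbb E\big[\|\mathbf M\|1_G\big]\le\mathbb E\|\mathbf Z\|\le2\,\mathbb E\|\mathbf W\|,\qquad \mathbf W=\sum_i\sum_{s\le m_i}\epsilon_{is}\,e_ie_{Y_{is}}^\top. \tag{15}
$$

*Counting.* Let $D$ be the largest number of summands of $\mathbf W$ in one row or one column. Row $i$ contains $m_i\le9n\mu_{\max}$ of them. The number $S_j$ in column $j$ is a sum of independent indicators, so
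$$
\mathbb E\,2^{S_j}=\prod_i(1+\mathbf P_{ij})^{m_i}\le\exp\Big(9n\sum_i\mu_i\mathbf P_{ij}\Big)=e^{9n\mu_j}.
$$
Summing over the $2p$ rows and columns and using (10),
$$
2^{\mathbb ED}\le\mathbb E\,2^D\le2p\,e^{9n\mu_{\max}}\le e^{10n\mu_{\max}}.
$$
Apply Lemma 2 conditionally on $(Y_{is})$, and then Jensen's inequality. Since $20e/\log2<81$,
$$
\mathbb E\|\mathbf W\|\le\sqrt{2e\,(\mathbb ED)\log p}\le9\sqrt{n\mu_{\max}\log p}.
$$

Finally, $\|\mathbf M\|\le2n$ always, and $n\mu_{\max}\log p\ge1$ by (10). So (13) and (15) give
$$
\mathbb E\|\mathbf M\|\le18\sqrt{n\mu_{\max}\log p}+2\le20\sqrt{n\mu_{\max}\log p}.
$$
Dividing by $n$ proves (9). $\square$

### 3.4 Proof of Theorem 2

Let $\eta=\frac1{11}\min\{\sqrt{rp/n},1\}$ and $h=\lfloor p/2\rfloor$. Divide the states into $r$ groups of size at most $2p/r$, and let $g(i)$ be the group of $i$. For $\omega\in\{-1,1\}^{r\times h}$ define
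$$
\mathbf P^\omega_{i,2l-1}=\frac{1+\eta\,\omega_{g(i),l}}p,\qquad\mathbf P^\omega_{i,2l}=\frac{1-\eta\,\omega_{g(i),l}}p\qquad(1\le l\le h).
$$
If $p$ is odd, fill the last column with $1/p$. This is a positive stochastic matrix with at most $r$ distinct rows, so it is ergodic and has rank at most $r$. Its entries lie in $[(1-\eta)/p,(1+\eta)/p]\subset[1/(2p),3/(2p)]$. So do those of its stationary distribution, which is an average of the rows.

Suppose that $\omega$ and $\omega'$ differ in one sign. In the bound $D_{KL}(u\|v)\le\sum_j(u_j-v_j)^2/v_j$, each coordinate then contributes at most $8\eta^2/p$. The initial laws thus have divergence at most $8\eta^2$, and each changed row has divergence at most $16\eta^2/p$. The changed rows have stationary mass at most $3/r$. By the chain rule, the two laws of $X$ have divergence at most
$$
8\eta^2+n\cdot\frac3r\cdot\frac{16\eta^2}p\le\frac{56}{121}<\frac12.
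$$
Pinsker's inequality, $\mathrm{TV}\le\sqrt{D_{KL}/2}$, gives $\sum_x\min\{\mathbb P_\omega(X=x),\mathbb P_{\omega'}(X=x)\}\ge1/2$.

Fix any estimator $\hat{\mathbf P}$ and an entry $(i,j)$ with $j\le2h$. Obtain $\omega'$ from $\omega$ by flipping the sign that controls this entry. The entry changes by $2\eta/p$, so
$$
\mathbb E_\omega|\hat{\mathbf P}_{ij}-\mathbf P^\omega_{ij}|+\mathbb E_{\omega'}|\hat{\mathbf P}_{ij}-\mathbf P^{\omega'}_{ij}|\ge\eta/p.
$$
Average over $\omega$ and sum over the $2hp\ge2p^2/3$ such entries. This gives
$$
\max_\omega\mathbb E_\omega\,\frac1p\|\hat{\mathbf P}-\mathbf P^\omega\|_1\ge\eta/3.
$$

Any estimator $\hat{\mathbf F}$ can be made nonnegative without increasing its error. Normalize its rows as in (2). The proof of (6) applies to every nonnegative matrix, and here $\mu_{\min}\ge1/(2p)$. Hence $\max_\omega\mathbb E_\omega\|\hat{\mathbf F}-\mathbf F^\omega\|_1\ge\eta/12$. $\square$

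## 4 Technical Lemmas

The first lemma is the only place where mixing is used.

**Lemma 1 (Visit Counts).** *For every initial law and every $n\ge1$:*

*(a) $\mathbb E\|\tilde\mu-\mu\|_1\le\sqrt{8p\tau/n}$;*

*(b) $\mathbb P(N_i>\lceil8n\mu_i\rceil)\le e^{-n\mu_i/\tau}$ for every state $i$.*

**Proof of Lemma 1.** Let $\mathbf\Pi$ be the matrix with all rows equal to $\mu^\top$. Then $\delta_t$ is the $\ell_\infty$ operator norm of $\mathbf P^t-\mathbf\Pi$, and $\mathbf P^{s+t}-\mathbf\Pi=(\mathbf P^s-\mathbf\Pi)(\mathbf P^t-\mathbf\Pi)$. Hence $\delta_t\le2\cdot2^{-\lfloor t/\tau\rfloor}$, and $\sum_{t\ge0}\delta_t\le4\tau$.

(a) Let $\xi_k=e_{X_k}-\mu$. For $k\le l$ we have $\|\xi_k\|_\infty\le1$ and $\|\mathbb E[\xi_l\mid X_k]\|_1\le\delta_{l-k}$, so $\mathbb E\langle\xi_k,\xi_l\rangle\le\delta_{l-k}$. Therefore
$$
\mathbb E\|\tilde\mu-\mu\|_2^2=\frac1{n^2}\sum_{0\le k,l<n}\mathbb E\langle\xi_k,\xi_l\rangle\le\frac2n\sum_{t\ge0}\delta_t\le\frac{8\tau}n.
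$$
The Cauchy–Schwarz inequality gives (a).

(b) By the strong Markov property, the gaps $T_1,T_2,\dots$ between successive visits to $i$ are i.i.d., with a law that does not depend on the start. Put $z=1-\mu_i/(2\tau)$ and $\varphi=\mathbb Ez^{T_1}$. For the chain started at $i$, compute the expected sum of $z^t$ over the visit times $t$ in two ways:
$$
\frac1{1-\varphi}=\sum_{k\ge0}\varphi^k=\sum_{t\ge0}z^t(\mathbf P^t)_{ii}\le\frac{\mu_i}{1-z}+\frac12\sum_{t\ge0}\delta_t\le4\tau.
$$
Here $(\mathbf P^t)_{ii}-\mu_i\le\delta_t/2$ because each row of $\mathbf P^t-\mathbf\Pi$ sums to zero. Thus $\varphi\le e^{-1/(4\tau)}$. Also $z^{-1}\le e^{2(1-z)}=e^{\mu_i/\tau}$, since $1/2\le z<1$.

Let $m=\lceil8n\mu_i\rceil$. For any start, $N_i>m$ forces $T_1+\dots+T_m\le n$. Markov's inequality, applied to $z^{T_1+\dots+T_m}$, gives
$$
\mathbb P(N_i>m)\le z^{-n}\varphi^m\le\exp\Big(\frac{n\mu_i}\tau-\frac m{4\tau}\Big)\le e^{-n\mu_i/\tau}.\qquad\square
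$$

The second lemma bounds the norm of a randomly signed graph.

**Lemma 2 (Random Signs).** *Let $(i_a,j_a)$ be a finite list of positions in a $p\times p$ matrix, $p\ge2$. Repetitions are allowed, and each row and each column contains at most $D$ items of the list. If $\epsilon_a$ are independent uniform signs and $\mathbf W=\sum_a\epsilon_ae_{i_a}e_{j_a}^\top$, then*
$$
\mathbb E\|\mathbf W\|\le\sqrt{2eD\log p}.
$$

**Proof of Lemma 2.** Form the bipartite multigraph in which edge $a$ joins row $i_a$ to column $j_a$. For an integer $q\ge1$, the trace of $(\mathbf W\mathbf W^\top)^q$ is a sum over the closed walks of length $2q$ that start at a row. Each walk contributes the product of the signs along it. The expected trace is therefore the number of such walks that use every edge an even number of times.

The $2q$ steps of such a walk can be paired so that paired steps use the same edge. There are $p$ starting rows. There are $1\cdot3\cdots(2q-1)\le q^q$ pairings, by the AM–GM inequality. Given the start and the pairing, build the walk in order. The earlier step of each pair has at most $D$ choices, and the later step has at most one. Hence
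$$
(\mathbb E\|\mathbf W\|)^{2q}\le\mathbb E\operatorname{tr}\big[(\mathbf W\mathbf W^\top)^q\big]\le p\,(qD)^q.
$$
Take $q=\lceil\log p\rceil$, for which $p^{1/q}\le e$ and $q\le2\log p$. $\square$
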